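\documentclass[reqno,a4paper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\title{Mass transportation with LQ costs on the torus:\\
smooth optimal maps along dense leaves}
\author{Claude}
\date{Autonomous unpublished manuscript}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\B}{\mathbb B}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator*{\osc}{osc}

\begin{document}
\maketitle

\begin{abstract}
We consider the transport of periodic measures for the cost of a Linear
Quadratic control problem. Without controllability, mass moves along a linear
foliation of the torus whose leaves are typically dense. We prove that the
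optimal map between smooth positive densities is a smooth diffeomorphism as
soon as some smooth diffeomorphism transports one to the other at finite cost,
and that this happens exactly when a linear cohomological equation has a smooth
solution. No smallness or arithmetic condition is needed. The proof rests on
estimates for controllable systems which survive the loss of controllability.
We also show that finite cost alone implies smoothness if and only if the
Kalman matrix satisfies a Diophantine condition. Otherwise the optimal map can
be nowhere continuous.
\end{abstract}

\section{Introduction}

Let $\mu_0,\mu_1$ be probability measures and let $c$ be a cost with values in
$[0,+\infty]$. A \emph{transport map} is a measurable map $T$ with
$T_\sharp\mu_0=\mu_1$, and Monge's problem is to minimize
$\int c(x,T(x))\,d\mu_0$ over such maps. In Kantorovich's relaxation one
minimizes $\int c\,d\gamma$ over \emph{plans}, the measures $\gamma$ with
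marginals $\mu_0$ and $\mu_1$. For the Euclidean quadratic cost, Brenier
\cite{Bre} identified the optimal map as the gradient of a convex function, and
its regularity is governed by Caffarelli's theory of the Monge--Amp\`ere
equation (see \cite{Fig}).

Hindawi, Pomet and Rifford \cite{HPR} extended these results to the LQ cost
\begin{equation}\label{costLQ}
c(x,y)=\inf\Bigl\{\frac12\int_0^1\bigl(\langle x(t),Wx(t)\rangle
+\langle u(t),Uu(t)\rangle\bigr)dt\ \Big|\ x(0)=x,\ x(1)=y\Bigr\},
\end{equation}
where $W\ge0$ and $U>0$ are symmetric matrices and
\begin{equation}\label{system}
\dot x=Ax+Bu,\qquad x\in\R^n,\quad u\in L^2([0,1];\R^m).
\end{equation}
If the system is not controllable, the cost confines mass to a family of
parallel affine subspaces. For compactly supported measures with continuous
densities, they show that transport at finite cost is possible exactly when
corresponding subspaces carry the same mass. They then solve the problem on
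each subspace, and prove that the resulting map is continuous if the supports
are convex and the densities are bounded below on them.

We ask what becomes of this picture for periodic measures. The subspaces now
project to the leaves of a linear foliation of the torus, and typically every
leaf is dense. There is then no space of leaves over which to disintegrate the
measures, and the balance of masses is an empty condition. The cost is finite
on a dense set and infinite almost everywhere. The Monge--Amp\`ere equation is
elliptic only along the leaves, its linearization has small divisors, and it is
not concave in the potential, because the target density is evaluated at the
unknown map. Can the optimal map still be smooth?

We show that it is a smooth diffeomorphism unless no smooth diffeomorphism
performs the transport at finite cost. Later work on LQ costs \cite{CGP,RS}
assumes controllability, and the foliated transport of \cite{LPR} assumes a
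Borel space of leaves, which excludes irrational linear foliations. Huesmann's
theory of equivariant transport \cite{Hue} gives unique optimal maps at finite
mean cost, but these are only measurable. We know of no published result on
regularity across dense leaves of dimension at least two.

Section \ref{RESULTS} contains the statements, and Section \ref{PRE} the known
facts that we use. The three theorems are proved in Sections \ref{P1},
\ref{P2} and \ref{P3}. Section \ref{EX} gives examples, and Section \ref{COM}
discusses the hypotheses and the origin of the methods.

\section{Main results}\label{RESULTS}

\subsection{Preliminaries on linear systems}

Let $V$ be the range of the Kalman matrix $(B,AB,\dots,A^{n-1}B)$. It is the
set of points reachable from the origin, and \eqref{system} is controllable
when $V=\R^n$. We write $M^*$ for the transpose of a matrix $M$ and $|M|$ for
its operator norm. The following normal form is classical LQ theory (see
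\cite{Son}, and \cite{CGP} for its use in transport when $W=0$).

\begin{proposition}\label{normal}
There are symmetric matrices $P_0\ge0$ and $\Sigma\ge0$, the latter with range
$V$, and an invertible matrix $\Phi$, such that
$$
c(x,\Phi y)=\tfrac12\langle x,P_0x\rangle
+\inf\bigl\{\tfrac12|z|^2\ \big|\ y=x+\Sigma z\bigr\}\qquad\forall x,y\in\R^n .
$$
\end{proposition}

\begin{proof}
As $W\ge0$, the Riccati equation $\dot P+A^*P+PA-PBU^{-1}B^*P+W=0$, $P(1)=0$,
has a non-negative solution on $[0,1]$. With $\tilde u=u+U^{-1}B^*Px$, the
functional in \eqref{costLQ} equals
$\frac12\langle x(0),P(0)x(0)\rangle+\frac12\int_0^1\langle\tilde u,U\tilde u\rangle dt$.
If $\Phi_t$ is the fundamental matrix of $A-BU^{-1}B^*P(t)$, then
$\Phi_1^{-1}x(1)=x(0)+\int_0^1\Phi_t^{-1}B\tilde u\,dt$. Minimizing over
$\tilde u$ gives the formula, with $\Phi=\Phi_1$ and
$\Sigma^2=\int_0^1\Phi_t^{-1}BU^{-1}(\Phi_t^{-1}B)^*dt$. Taking $x=0$ shows
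that $\Phi\Sigma$ has range $V$. Since $A-BU^{-1}B^*P(t)$ maps $V$ into itself,
$\Phi V=V$, so $\Sigma$ has range $V$.
\end{proof}

The term $\frac12\langle x,P_0x\rangle$ does not depend on the destination. The
remaining part of $c$ is invariant under $(x,y)\mapsto(x+k,y+\Phi k)$, so it can
be minimized per period when the source is periodic under a lattice and the
target under the image of that lattice by $\Phi$. We choose coordinates in
which the lattice is $\Z^n$ and pull the target back by $\Phi$. This is the
transport problem on $\T^n=\R^n/\Z^n$ with cost
\begin{equation}\label{cost}
c_\Sigma(x,y)=\inf\bigl\{\tfrac12|z|^2\ \big|\ z\in\R^n,\ y=x+\Sigma z
\text{ in }\T^n\bigr\}.
\end{equation}
The infimum is attained when it is finite, that is, when $y$ lies on the
\emph{leaf} $x+V\subset\T^n$. If $A=W=0$, then $\Phi=I$, $\Sigma^2=BU^{-1}B^*$,
and $c_\Sigma$ is simply the cost \eqref{costLQ} of the system $\dot x=Bu$ on
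the torus.

From now on $\mu_i=f_i\,dx$ for $i=0,1$, where $f_0,f_1$ are positive smooth
probability densities on $\T^n$. Smooth means $C^\infty$.

\subsection{The controllable case}

If $\Sigma$ is invertible, the optimal map is known to be a smooth
diffeomorphism $T=\id+\Sigma v$, where $v=\Sigma\nabla_x\psi$ for a periodic
potential $\psi$ (Theorem \ref{flat} below). The usual estimates depend on
$|\Sigma^{-1}|$. Ours do not.

\begin{theorem}\label{THM1}
Assume that \eqref{system} is controllable.
\begin{itemize}
\item[(a)] There is a constant $C$, depending only on $n$ and on the Lipschitz
norms of $\log f_0$ and $\log f_1$, such that
\begin{equation}\label{ell}
C^{-1}I\le I+Dv\,\Sigma\le CI .
\end{equation}
In particular, the eigenvalues of $DT$ lie in $[C^{-1},C]$ for all controllable
LQ costs at once.
\item[(b)] Suppose that $|\Sigma|\le1$, that $f_0-f_1=\dv(\Sigma\xi)$, and that
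$\log f_0$, $\log f_1$ and the components of $\xi$ belong to a bounded subset
$\mathcal B$ of $C^\infty(\T^n)$. Then
$\|v\|_{C^s(\T^n)}\le C(n,s,\mathcal B)$ for every integer $s\ge0$.
\end{itemize}
\end{theorem}

The condition $|\Sigma|\le1$ is a normalization, since multiplying $\Sigma$ by
a positive number does not change the optimal map.

\subsection{The non-controllable case}

Our main result holds for every subspace $V$.

\begin{theorem}\label{THM2}
The following properties are equivalent.
\begin{itemize}
\item[(i)] Some smooth diffeomorphism of $\T^n$ transports $\mu_0$ to $\mu_1$
at finite cost.
\item[(ii)] There is a smooth vector field $X:\T^n\to V$ with $\dv X=f_0-f_1$.
\item[(iii)] The optimal cost is finite, the optimal plan is unique, and it is
induced by a smooth diffeomorphism $T$ of $\T^n$.
\end{itemize}
When they hold, $T=\id+\Sigma v$ with $v:\T^n\to V$ smooth, and for every $x$
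the map $z\mapsto z+v(x+\Sigma z)$ is the gradient of a uniformly convex
function. Moreover, the optimal maps for the controllable costs
$c_{\Sigma+\eps I}$ converge to $T$ in $C^\infty$ as $\eps\downarrow0$.
\end{theorem}

If $k\in\Z^n$ is orthogonal to $V$, then $e^{2\pi i\langle k,x\rangle}$ is
constant on leaves. A plan of finite cost can therefore exist only if
\begin{equation}\label{compat}
\hat f_0(k)=\hat f_1(k)\qquad\forall k\in\Z^n\cap V^\perp .
\end{equation}
This is the periodic form of the balance condition of \cite{HPR}. It is empty
when the leaves are dense. We call the system \emph{Diophantine} if there are
$c_0,\tau>0$ such that
\begin{equation}\label{dio}
|B^*k|+|B^*A^*k|+\dots+|B^*(A^*)^{n-1}k|\ge c_0|k|^{-\tau}
\qquad\forall k\in\Z^n\setminus V^\perp .
\end{equation}
The left-hand side is comparable to $|\Sigma k|$, since both are seminorms with
kernel $V^\perp$.

\begin{theorem}\label{THM3}
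If the system is Diophantine, then \eqref{compat} implies the three properties
of Theorem \ref{THM2}. If it is not, there is a positive smooth density $f_0$
such that, with $f_1=1$, the optimal cost is finite and the optimal plan is
unique and induced by a map, but no representative of this map is continuous at
any point.
\end{theorem}

\section{Preliminaries in optimal transport and elliptic theory}\label{PRE}

The next statement is due to Cordero-Erausquin \cite{CE}. For arbitrary flat
metrics, see \cite{McC} and \cite[Section 2]{Bon}.

\begin{theorem}\label{flat}
If $\Sigma>0$, the optimal plan for $c_\Sigma$ is unique. It is induced by a
diffeomorphism $T=\id+\Sigma v$, where $v=\Sigma\nabla_x\psi$,
$\psi\in C^\infty(\T^n)$, $I+Dv\,\Sigma>0$ and $f_1(T)\det DT=f_0$.
\end{theorem}

To prove optimality we use a quantitative form of Kantorovich's inequality.

\begin{lemma}\label{calib}
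Let $\Sigma\ge0$, $\psi\in C^\infty(\T^n)$ and $v=\Sigma\nabla_x\psi$, with
$0\le I+Dv\,\Sigma\le KI$. Set
$\psi^c(y)=\min_z\{\psi(y-\Sigma z)+\frac12|z|^2\}$. Then for all $x$ and $z$,
$$
\tfrac12|z|^2\ge\psi^c(x+\Sigma z)-\psi(x)+\tfrac1{2K}|z-v(x)|^2,
$$
with equality if $z=v(x)$.
\end{lemma}

\begin{proof}
Let $y=x+\Sigma z$. The function $z'\mapsto\psi(y-\Sigma z')+\frac12|z'|^2$ is
convex, its Hessian is at most $KI$, and its gradient at $z$ is $z-v(x)$. Such a
function exceeds its minimum by at least $1/(2K)$ times the squared norm of its
gradient, and is minimal where the gradient vanishes.
\end{proof}

We shall also use Piola's identity. For a smooth function $G$ and a smooth
family of maps $S_t$ of $\R^n$,
\begin{equation}\label{piola}
\partial_t\bigl[G(S_t)\det DS_t\bigr]
=\dv\bigl[G(S_t)\adj(DS_t)\,\partial_tS_t\bigr],
\end{equation}
where $\adj M$ is the adjugate matrix, equal to $(\det M)M^{-1}$ when $M$ is
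invertible.

Let $\B_r(z)$ denote the Euclidean ball, and $\B_r=\B_r(0)$. The following facts
about the Monge--Amp\`ere equation are due to Alexandrov, Pogorelov, Calabi and
Caffarelli; see \cite[Chapters 2--4]{Fig}. All constants depend only on $n$ and
on the constants in the hypotheses.

\begin{itemize}
\item[(M1)] Let $\varphi$ be smooth, convex and superlinear on $\R^n$, with
$\varphi(0)=0$, $\nabla\varphi(0)=0$ and
$\lambda^{-1}\le\det\nabla^2\varphi\le\lambda$. The sections
$\mathcal S_t=\{\varphi<t\}$ satisfy $\mathcal S_t\subset\theta\mathcal S_{2t}$
with $\theta<1$. For each $t$ there is a matrix $R$ of determinant $1$ with
$R\B_{1/C}\subset t^{-1/2}\mathcal S_t\subset R\B_C$. If
$\B_{1/C}\subset\mathcal S_1\subset\B_C$ and $\rho>0$ is given, then $\varphi$
is bounded in $C^{1,\beta}(\B_\rho)$ for some $\beta\in(0,1)$.
\item[(M2)] Let $\Omega$ be open and convex, with
$\B_{1/C}\subset\Omega\subset\B_C$. Convex functions vanishing on
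$\partial\Omega$ whose Monge--Amp\`ere density is at most $\lambda$ are bounded
in $C^{0,1/n}(\overline\Omega)$. For a constant $\sigma\in[\lambda^{-1},\lambda]$
there is such a function $\phi$ with $\det\nabla^2\phi=\sigma$. It is smooth in
$\Omega$, and on $\B_{1/(2C)}$ its $C^3$ norm and $|(\nabla^2\phi)^{-1}|$ are
bounded.
\item[(M3)] If $\phi,\tilde\phi\in C^2(\Omega)\cap C(\overline\Omega)$ are convex
and vanish on $\partial\Omega$, then
$$
\int_\Omega(\phi-\tilde\phi)_+\det\nabla^2\phi
\le\int_\Omega(\phi-\tilde\phi)_+\det\nabla^2\tilde\phi .
$$
Indeed $\nabla\phi(O)\subset\nabla\tilde\phi(O)$ for
$O=\{\phi-\tilde\phi>t\}$, and one integrates over $t>0$.
\end{itemize}

Finally, let $\dv(a\nabla w)=\dv b$, where $a$ is symmetric and
$\lambda^{-1}I\le a\le\lambda I$. Write $\|\cdot\|_{q,r}$ for the $L^q$ norm with
respect to normalized Lebesgue measure on $\B_r$. The estimates of Caccioppoli,
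De Giorgi--Nash \cite[Chapter 8]{GT} and Meyers \cite{Mey} give $C$,
$\alpha\in(0,1)$ and $q>2$, depending only on $n$ and $\lambda$, such that
\begin{align}
\|\nabla w\|_{2,r}&\le C\bigl(r^{-1}\osc_{\B_{2r}}w+\|b\|_{2,2r}\bigr),\label{cacc}\\
\osc_{\B_\rho}w&\le C(\rho/r)^\alpha\bigl(\osc_{\B_r}w+r\|b\|_\infty\bigr)
\qquad(\rho\le r),\label{dg}\\
\|\nabla w\|_{q,r}&\le C\bigl(r^{-1}\osc_{\B_{4r}}w+\|b\|_\infty\bigr).\label{mey}
\end{align}

\section{Proof of Theorem \ref{THM1}}\label{P1}

Through $x=\Sigma z$ we regard functions on $\T^n$ as functions of $z\in\R^n$.
In this section $\nabla$ and $\dv$ refer to $z$. Thus $v=\nabla\psi$,
$Dv\,\Sigma=\nabla^2\psi$, and $\varphi=\frac12|z|^2+\psi$ is a smooth convex
solution of
\begin{equation}\label{MA}
G(\nabla\varphi)\det\nabla^2\varphi=F,\qquad
F(z)=f_0(\Sigma z),\quad G(z)=f_1(\Sigma z).
\end{equation}
The period lattice $\Sigma^{-1}\Z^n$ is not under control. We shall use almost
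periods instead, and the point is that they are abundant at all but a few
scales, whatever $\Sigma$ is.

Constants $C$ and exponents $\kappa>0$ may change from line to line. They depend
only on the quantities allowed in the statement being proved, and never on
$\Sigma$.

\subsection{Almost periods}

Let $\|x\|$ be the distance from $x$ to $\Z^n$. For an invertible matrix $E$ set
$$
\omega(E)=\max_{|z|\le1}\ \min_{z'\in\R^n}\ \max\bigl\{|z-z'|,\|Ez'\|\bigr\}
\in(0,1].
$$
Fix a smooth even probability density $\chi$, supported in $\B_1$, whose Fourier
transform $\hat\chi$ is non-negative.

\begin{lemma}\label{sum}
Let $(E_j)_{j\in\Z}$ be invertible matrices with $2E_j\B_1\subset E_{j+1}\B_1$.
Then $\sum_j\omega(E_j)^\kappa\le C(n,\kappa)$ for every $\kappa>0$.
\end{lemma}

\begin{proof}
It suffices to show, for $0<\eps\le\frac12$, that $\omega(E_j)>\eps$ for at most
$C\log(1/\eps)$ indices $j$. Let $N=C_1\eps^{-n-1}$ with $C_1=C_1(n)$ large. We
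first show that $\omega(E)\le\eps$ whenever
\begin{equation}\label{gap}
k\in\Z^n,\quad|k|\le N,\quad|E^*k|\le N\quad\Longrightarrow\quad|E^*k|\le\tfrac14 .
\end{equation}
Let $\vartheta$ be the $\Z^n$-periodization of $\eps^{-n}\chi(\cdot/\eps)$. For
$|z|\le1$,
$$
\int\vartheta\bigl(E(z+\eps y)\bigr)\chi(y)\,dy
=\sum_{k\in\Z^n}\hat\chi(\eps k)\,\hat\chi(\eps E^*k)
\cos\bigl(2\pi\langle E^*k,z\rangle\bigr).
$$
The term $k=0$ equals $1$, and the terms with $|E^*k|\le\frac14$ are
non-negative. All other terms have $|k|>N$ or $|E^*k|>N$. Since
$\sum(1+\eps|k|)\hat\chi(\eps k)\le C\eps^{-n}$ and
$\hat\chi(\eta)\le\min\{1,C/|\eta|\}$, their absolute values add up to at most
$C\eps^{-n-1}/N<1$. The integral is therefore positive, and
$\|E(z+\eps y)\|\le\eps$ for some $y\in\B_1$.

Now let $Z_j$ be the linear span of
$\{k\in\Z^n:|k|\le N,\ |E_j^*k|\le N\}$. The hypothesis says that
$2|E_j^*k|\le|E_{j+1}^*k|$, so $Z_{j+1}\subset Z_j$. Choose a basis of $Z_j$
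among its generators. By Cramer's rule and Hadamard's inequality, an integer
vector $k\in Z_j$ with $|k|\le N$ has coordinates bounded by $N^n$ in this
basis, so that $|E_j^*k|\le nN^{n+1}$.

Let $l$ be the least integer with $2^l\ge4nN^{n+1}$. If $Z_j=Z_{j+l}$, every
generator $k$ of $Z_j$ satisfies $|E_j^*k|\le2^{-l}|E_{j+l}^*k|\le\frac14$, which
is \eqref{gap} for $E_j$. The sequence $(Z_j)$ changes at most $n$ times, so
$Z_j\ne Z_{j+l}$ for at most $nl\le C\log(1/\eps)$ indices.
\end{proof}

\begin{lemma}\label{weak}
Let $f$ be Lipschitz on $\T^n$ and $h(z)=f(x_0+Ez)$. There is a number
$\bar h\in[\min f,\max f]$ such that, for $0<\beta\le1$ and every
$\zeta\in C^{0,\beta}(\R^n)$ supported in $\B_\rho$,
$$
\Bigl|\int\zeta\,(h-\bar h)\Bigr|
\le C(n,\rho)\,\|f\|_{C^{0,1}}\|\zeta\|_{C^{0,\beta}}\,\omega(E)^\beta .
$$
\end{lemma}

\begin{proof}
Normalize both norms to $1$, and write $\omega=\omega(E)$ and
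$I(y)=\int\zeta(z)h(z+y)\,dz$. If $|y_2-y_1|\le1$, choose $p$ with
$|y_2-y_1-p|\le\omega$ and $\|Ep\|\le\omega$. The H\"older continuity of $\zeta$
gives $|I(y_2)-I(y_1+p)|\le C\omega^\beta$, and the Lipschitz continuity of $f$
gives $|I(y_1+p)-I(y_1)|\le C\omega$. Hence $|I(y_2)-I(y_1)|\le C\omega^\beta$.

Taking $y_1=0$ and averaging over $y_2$ against $\chi$, we get
$|\int\zeta\,(h-h*\chi)|\le C\omega^\beta$. The same bound on $I$, with
$\zeta=\chi$ and $\beta=1$, shows that $h*\chi$ oscillates by at most $C\omega$
on $\B_\rho$. Take $\bar h=h*\chi(0)$.
\end{proof}

\subsection{Proof of part (a)}

We compare $\varphi$, on each of its sections, with a solution of an equation
with constant right-hand side. Fix a point, move it to the origin, and subtract
from $\varphi$ its tangent plane there. Then \eqref{MA} holds with
$F=f_0(x_0+\Sigma\,\cdot)$ and $G=f_1(x_1+\Sigma\,\cdot)$ for some $x_0,x_1$.
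Both $\varphi$ and its Legendre transform $\varphi^*$ satisfy the hypotheses of
(M1).

Let $t_j=Q^j$ for $j\in\Z$, where $Q$ is a large constant, and let $R_j$ be the
matrix given by (M1) for $t=t_j$. Set
$$
\varphi_j(z)=t_j^{-1}\varphi(\sqrt{t_j}R_jz),\quad\Omega_j=\{\varphi_j<1\},\quad
E_j=\sqrt{t_j}\,\Sigma R_j,\quad E_j'=\sqrt{t_j}\,\Sigma(R_j^*)^{-1}.
$$
The diffeomorphism $\nabla\varphi_j$ sends the density $F_j=f_0(x_0+E_j\cdot)$
to $G_j=f_1(x_1+E_j'\cdot)$. We have $\B_{1/C}\subset\Omega_j\subset\B_C$, hence
$\varphi_j\le1$ on $\B_{1/C}$ and $\varphi_j\ge|z|/C-1$. By duality
$\{\varphi_j^*<1\}$ also lies between two fixed balls centred at $0$, where
$\varphi_j^*(y)=t_j^{-1}\varphi^*(\sqrt{t_j}(R_j^*)^{-1}y)$.

We apply the inclusion $\mathcal S_t\subset\theta\mathcal S_{2t}$ repeatedly,
to $\varphi$ and to $\varphi^*$. It shows that $Q$ can be fixed so that both
$(E_j)$ and $(E_j')$ satisfy the hypothesis of Lemma \ref{sum}. Thus the numbers
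$\eta_j=\max\{\omega(E_j),\omega(E'_j)\}$ satisfy
\begin{equation}\label{etasum}
\sum_j\eta_j^\kappa\le C(n,\kappa)\qquad\forall\kappa>0 .
\end{equation}

Let $\zeta$ vanish outside $\Omega_j$, with $\|\zeta\|_{C^{0,1/n}}\le C$. By
(M1), the function $\zeta\circ\nabla\varphi_j^*$ is supported in a fixed ball
and bounded in a fixed H\"older space. Moreover,
$$
\int\zeta\det\nabla^2\varphi_j=\int\zeta\circ\nabla\varphi_j^*,\qquad
\int(\zeta\circ\nabla\varphi_j^*)\,G_j=\int\zeta F_j .
$$
Lemma \ref{weak}, applied to $F_j$ and to $G_j$, now yields
\begin{equation}\label{weakMA}
\Bigl|\int\zeta\,(\det\nabla^2\varphi_j-\sigma_j)\Bigr|\le C\eta_j^\kappa,
\qquad\sigma_j:=\bar F_j/\bar G_j\in[C^{-1},C].
\end{equation}

Let $\phi_j$ be the convex solution of $\det\nabla^2\phi_j=\sigma_j$ in
$\Omega_j$ which vanishes on $\partial\Omega_j$. For $0<\eps<1$, the functions
$$
\zeta^+=\bigl((1+\eps)\phi_j-(\varphi_j-1)\bigr)_+,\qquad
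\zeta^-=\bigl((\varphi_j-1)-(1-\eps)\phi_j\bigr)_+,
$$
extended by zero, are admissible in \eqref{weakMA} by (M2). With (M3) we obtain
$$
(1+\eps)^n\sigma_j\int\zeta^+\le\sigma_j\int\zeta^++C\eta_j^\kappa,\qquad
\sigma_j\int\zeta^--C\eta_j^\kappa\le(1-\eps)^n\sigma_j\int\zeta^- .
$$
Hence $\int\zeta^\pm\le C\eta_j^\kappa/\eps$. The choice
$\eps=\frac12\eta_j^{\kappa/2}$ gives
\begin{equation}\label{L1}
\|\varphi_j-1-\phi_j\|_{L^1(\Omega_j)}\le C\eta_j^{\kappa/2}.
\end{equation}

We next compare consecutive scales. We have $\varphi_j=Q\varphi_{j+1}\circ\Gamma_j$
with $\Gamma_j=Q^{-1/2}R_{j+1}^{-1}R_j$. By convexity
$Q^{-1}\Omega_{j+1}\subset\Gamma_j\Omega_j\subset\Omega_{j+1}$, so
$|\Gamma_j|+|\Gamma_j^{-1}|\le C$. On a small fixed ball about $0$, the function
$$
(\phi_j+1)-Q(\phi_{j+1}+1)\circ\Gamma_j
$$
is bounded in $C^3$ by (M2), and its $L^1$ norm is estimated by \eqref{L1}. By
interpolation, its Hessian at $0$ has norm at most $C(\eta_j+\eta_{j+1})^\kappa$.
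This Hessian equals $R_j^*(H_j-H_{j+1})R_j$, where
$$
H_j=(R_j^*)^{-1}\nabla^2\phi_j(0)R_j^{-1}.
$$
By (M2), both $R_j^*H_jR_j$ and $R_j^*H_{j+1}R_j$ lie between $C^{-1}I$ and
$CI$. Therefore
$$
e^{-C(\eta_j+\eta_{j+1})^\kappa}H_j\le H_{j+1}\le e^{C(\eta_j+\eta_{j+1})^\kappa}H_j
\qquad\forall j\in\Z .
$$
No smallness of $\eta_j$ has been used. By \eqref{etasum}, $H_i\le CH_j$ for all
$i,j$. As $H_j$ is comparable to $(R_jR_j^*)^{-1}$, this means that
$$
t_j^{-1/2}\mathcal S_{t_j}\subset C\,t_i^{-1/2}\mathcal S_{t_i}\qquad\forall i,j\in\Z.
$$
When $j\to+\infty$ these sets converge to $\B_{\sqrt2}$, because
$\varphi-\frac12|z|^2$ grows at most linearly. When $j\to-\infty$ they converge
to $\{z:\langle\nabla^2\varphi(0)z,z\rangle<2\}$. Hence
$C^{-1}I\le\nabla^2\varphi(0)\le CI$, which is \eqref{ell}. Finally,
$DT=I+\Sigma Dv$ is conjugate to $I+Dv\,\Sigma$. \qed

\subsection{A Lipschitz estimate}

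For a function $h$ on $\R^n$ we write
$$
h^y=h(\cdot+y),\qquad\delta_yh=h^y-h,\qquad[h]_r=\sup_y\|h^y\|_{2,r}.
$$
A covering argument gives $[h]_{r'}\le C[h]_r$ for $r'\ge r$. Set
$\omega_r=\omega(r\Sigma)$, and let
$$
\mathcal P_r=\{p\in\R^n:|p|\le2r,\ \|\Sigma p\|\le\omega_r\}
$$
be the set of almost periods at scale $r$. Every $y$ with $|y|\le r$ lies within
distance $r\omega_r$ of $\mathcal P_r$. We call a matrix field \emph{elliptic} if
it is symmetric and lies between $C^{-1}I$ and $CI$.

\begin{lemma}\label{key}
Let $w$ be a smooth bounded solution of $\dv(a\nabla w)=\dv b$ in $\R^n$, with
$a$ elliptic and $|b|\le C$. Suppose that for all $r\ge1$ and $p\in\mathcal P_r$,
$$
\dv(a_p\nabla\delta_pw)=\dv b_p,\qquad|b_p|\le e_p\,(1+|\nabla w^p|),
$$
where $a_p$ is elliptic, $0\le e_p\le C$ and $[e_p]_r\le C\omega_r^\kappa$. Then
$$
\sup_z\osc_{\B_1(z)}w\le C',\qquad
[\delta_p\nabla w]_r\le C'\omega_r^{\kappa'}\quad(r\ge1,\ p\in\mathcal P_r),
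$$
where $C'$ and $\kappa'>0$ depend only on $n,C,\kappa$, and not on $\sup|w|$.
\end{lemma}

\begin{proof}
Let $\ell(r)=1+r^{-1}\sup_{|y|\le r}\|\delta_yw\|_\infty$. Then
$\ell(r)\le2\ell(2r)$, $\ell(r')\le2\ell(r)$ for $r'\ge r$, and $\ell(r)\to1$ as
$r\to\infty$. Fix $r\ge1$ and write $\ell=\ell(r)$, $\omega=\omega_r$. By
\eqref{dg},
\begin{equation}\label{hold}
\|\delta_yw\|_\infty\le C(|y|/r)^\alpha\,r\ell\qquad(|y|\le r).
\end{equation}
Let $p\in\mathcal P_r$. Since $e_p$ is bounded, each of its normalized $L^{q'}$
norms on balls of radius $r$, $2\le q'<\infty$, is at most
$C\omega^{2\kappa/q'}$. So \eqref{mey} and H\"older's inequality give
$[b_p]_r\le C\ell\omega^{\kappa_1}$ for some $\kappa_1>0$.

Put $h=\delta_pw$, so that $|h|\le2r\ell$. Fix $z\in\R^n$ and $K\ge8$, and let
$h_0$ solve $\dv(a_p\nabla h_0)=0$ in $\B_{Kr}(z)$ with boundary values $h$. The
maximum principle and \eqref{dg} give
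$$
\osc_{\B_{4r}(z)}h_0\le CK^{-\alpha}r\ell .
$$
The energy estimate and Poincar\'e's inequality on $\B_{Kr}(z)$ give
$$
\|(h-h_0)^z\|_{2,4r}\le CK^{n/2}\,Kr\,[b_p]_{Kr}
\le CK^{1+n/2}\,r\ell\,\omega^{\kappa_1}.
$$
Take $K=8\omega^{-\kappa_1/(n+2)}$. Then $h$ is within $Cr\ell\omega^{\kappa_2}$
of a constant in the normalized $L^2$ norm of $\B_{4r}(z)$. Since $h$ also
satisfies \eqref{hold}, interpolation yields
\begin{equation}\label{second}
\sup_z\osc_{\B_{2r}(z)}\delta_pw\le Cr\ell\,\omega^{\kappa_3}.
\end{equation}

Given $|y|\le r$, choose $p\in\mathcal P_r$ with $|y-p|\le r\omega$. By
\eqref{hold}, $\|\delta_yw-\delta_pw\|_\infty\le Cr\ell\omega^\alpha$. Together
with \eqref{second}, this gives
$\|\delta_y\delta_yw\|_\infty\le Cr\ell\omega^{\kappa_4}$. From the identity
$2\delta_yw=\delta_{2y}w-\delta_y\delta_yw$ we deduce
$$
\ell(r)\le\ell(2r)+C\omega_r^{\kappa_4}\ell(r)
\le\bigl(1+2C\omega_r^{\kappa_4}\bigr)\ell(2r).
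$$
We multiply these inequalities for $r=1,2,4,\dots$ and apply Lemma \ref{sum}
with $E_j=2^j\Sigma$. It follows that $\ell(r)\le C'$ for all $r\ge1$, which
proves the first assertion. The second follows from \eqref{cacc},
\eqref{second} and the bound on $[b_p]_r$.
\end{proof}

\subsection{Proof of part (b)}

Since $|\Sigma|\le1$, the derivatives of $F$ and $G$ are uniformly bounded. By
part (a), $\varphi$ is uniformly convex and $F/G(\nabla\varphi)$ is uniformly
Lipschitz. Caffarelli's interior $C^{2,\alpha}$ estimate
\cite[Theorem 4.42]{Fig} and the Schauder estimates on unit balls give
\begin{equation}\label{leaf}
|\nabla^j\psi|\le C_j\qquad(j\ge2).
\end{equation}
It remains to bound $\nabla\psi$ itself and its derivatives in $x$. The latter
do not follow from \eqref{leaf}, which would lose a factor $|\Sigma^{-1}|$ for
each derivative.

Call a function $h$ \emph{tame} if it obeys estimates
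$$
|\nabla^jh|\le C_j\quad(j\ge0),\qquad
[\delta_ph]_r\le C\omega_r^\kappa\quad(r\ge1,\ p\in\mathcal P_r),
$$
with $C_j,C,\kappa$ uniform over the data in (b). Tameness is preserved by two
operations.
\begin{itemize}
\item If $h$ is tame, so is $\nabla h$. Indeed, approximating derivatives by
difference quotients of step $t$ gives
$[\nabla\delta_ph]_r\le C([\delta_ph]_r/t+t)$ for all $t>0$.
\item Let $\Psi(x,\eta)$ be smooth and $\Z^n$-periodic in $x$, with uniform
bounds on each derivative for bounded $\eta$. If $h$ is tame and vector valued,
then $\Psi(\Sigma z,h(z))$ is tame, because its increment by $p$ is at most
$C(\|\Sigma p\|+|\delta_ph|)$.
\end{itemize}

\medskip\noindent\emph{The field $\nabla\psi$ is tame.} Define
\begin{align*}
\mathcal M(G,\psi)&=G(z+\nabla\psi)\det(I+\nabla^2\psi)-G,\\
J(G,\psi)&=\int_0^1G(z+t\nabla\psi)\adj(I+t\nabla^2\psi)\,dt .
\end{align*}
Both expressions are linear in $G$ and commute with simultaneous translations of
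$G$ and $\psi$. By \eqref{piola}, for arbitrary smooth $G$ and $\psi$,
\begin{equation}\label{MJ}
\mathcal M(G,\psi)=\dv\bigl(J(G,\psi)\nabla\psi\bigr).
\end{equation}
In the variable $z$, the hypothesis on $\xi$ reads $F-G=\dv\xi$. So \eqref{MA}
becomes
\begin{equation}\label{eq}
\mathcal M(G,\psi)=\dv\bigl(J(G,\psi)\nabla\psi\bigr)=\dv\xi ,
\end{equation}
and $J(G,\psi)$ is elliptic by \eqref{ell}. Subtracting \eqref{eq} from its
translate by $p$, we find
$$
\mathcal M(G,\psi^p)-\mathcal M(G,\psi)=\dv\delta_p\xi-\mathcal M(\delta_pG,\psi^p).
$$
Set $\psi_t=\psi+t\delta_p\psi$. By \eqref{piola} and \eqref{MJ}, the last
equation is $\dv(a_p\nabla\delta_p\psi)=\dv b_p$ with
$$
a_p=\int_0^1G(z+\nabla\psi_t)\adj(I+\nabla^2\psi_t)\,dt,\qquad
b_p=\delta_p\xi-J(\delta_pG,\psi^p)\nabla\psi^p .
$$
The field $a_p$ is elliptic, and $|b_p|\le C\|\Sigma p\|(1+|\nabla\psi^p|)$.
Lemma \ref{key} applies with $e_p=C\|\Sigma p\|$. Together with \eqref{leaf}, it
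shows that $\nabla\psi$ is bounded and tame.

\medskip\noindent\emph{Derivatives on the torus.} Let
$\partial_i=\partial/\partial x_i$. This is a constant vector field in the
variable $z$, so it commutes with $\nabla$. We prove by induction on $s$ that
$\nabla\partial^\nu\psi$ is tame for every multi-index with $|\nu|\le s$. The
case $s=0$ has just been treated.

Differentiating \eqref{eq}, and using \eqref{piola} and \eqref{MJ}, we get
\begin{equation}\label{lin}
\dv(a\nabla\partial_i\psi)=\dv\bigl(\partial_i\xi-J(\partial_iG,\psi)\nabla\psi\bigr),
\end{equation}
where
\begin{align*}
a&=f_1(x+\Sigma\nabla\psi)\adj(I+\nabla^2\psi),\\
J(\partial_iG,\psi)&=\int_0^1(\partial_if_1)(x+t\Sigma\nabla\psi)\adj(I+t\nabla^2\psi)\,dt .
\end{align*}
The field $a$ is elliptic and tame, and $\Sigma^{-1}$ does not appear in these
formulas. Let $|\nu|=s$ and apply $\partial^\nu$ to \eqref{lin}. The function
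$w=\partial^\nu\partial_i\psi$ solves $\dv(a\nabla w)=\dv b$, with
$$
b=\partial^\nu\bigl(\partial_i\xi-J(\partial_iG,\psi)\nabla\psi\bigr)
-\sum_{0\ne\nu'\le\nu}\binom{\nu}{\nu'}\,
\partial^{\nu'}a\;\nabla\partial^{\nu-\nu'}\partial_i\psi .
$$
This is a smooth function of $x$ and of the quantities $\nabla\partial^{\nu'}\psi$
and $\nabla^2\partial^{\nu'}\psi$ with $|\nu'|\le s$. By the induction hypothesis,
$b$ is tame. Furthermore,
$$
\dv(a\nabla\delta_pw)=\dv\bigl(\delta_pb-(\delta_pa)\nabla w^p\bigr),
$$
and $w$ is bounded because it is periodic. Lemma \ref{key} applies with
$e_p=|\delta_pa|+|\delta_pb|$. Its first conclusion and the Schauder estimates
bound $\nabla^jw$ for all $j\ge1$. Its second conclusion then shows that
$\nabla w$ is tame, which completes the induction.

In particular, $\partial^\nu v=\nabla\partial^\nu\psi$ is uniformly bounded for
every $\nu$. \qed

\section{Proof of Theorem \ref{THM2}}\label{P2}

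We return to the variable $x$. Clearly (iii) implies (i).

\medskip\noindent\emph{(i) implies (ii).} Let $S:\R^n\to\R^n$ be a lift of the
given diffeomorphism. As the cost is finite, $S(x)-x\in V+\Z^n$ for almost
every $x$. The projection of $S(x)-x$ on $V^\perp$ is therefore a smooth map
which, outside a null set, takes countably many values. The differential of a
smooth map vanishes almost everywhere on each level set, so this projection is
constant. After changing the lift, $S(x)-x\in V$ for all $x$.

Write $S(x)=Mx+Y(x)$ with $M\in GL_n(\Z)$ and $Y$ periodic. Since $Y$ is bounded,
both $M-I$ and $Y$ take their values in $V$. Let $S_t(x)=Mx+tY(x)$. The matrix
$DS_t$ maps $V$ into itself, and so does $\adj(DS_t)$, which is a polynomial in
$DS_t$. We have $f_0=(\det M)f_1(S)\det DS$, so \eqref{piola} gives
$$
f_0-f_1\circ M=\dv X_1,\qquad X_1=\det M\int_0^1f_1(S_t)\adj(DS_t)\,Y\,dt .
$$
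The field $X_1$ is smooth, periodic and $V$-valued.

Next let $h=f_1\circ M-f_1$. If $(M-I)^*k=0$, then $\hat h(k)=0$. For any other
$k\in\Z^n$, the vector $(M-I)^*k$ is a nonzero integer vector. The coefficients
$$
\hat X_2(k)=\hat h(k)\,\frac{(M-I)(M-I)^*k}{2\pi i\,|(M-I)^*k|^2}
$$
thus define a smooth $V$-valued field with $\dv X_2=h$. Take $X=X_1+X_2$.

\medskip\noindent\emph{(ii) implies (iii).} We may assume $|\Sigma|\le\frac12$.
Write $X=\Sigma\xi$ with $\xi$ smooth, and let $\Sigma_\eps=\Sigma+\eps I$ for
$0<\eps\le\frac12$. Then $X=\Sigma_\eps\xi_\eps$ with
$\xi_\eps=\Sigma_\eps^{-1}\Sigma\xi$, and $|\Sigma_\eps^{-1}\Sigma|\le1$. Let
$\psi_\eps$, $v_\eps$ and $T_\eps$ be given by Theorem \ref{flat} for
$\Sigma_\eps$. By Theorem \ref{THM1}, along a sequence $\eps\to0$ the fields
$v_\eps$ converge in $C^\infty$ to a field $v$.

The matrix $I+Dv\,\Sigma$ is symmetric and satisfies \eqref{ell}. Hence
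$z\mapsto z+v(x+\Sigma z)$ is the gradient of a uniformly convex function. The
map $T=\id+\Sigma v$ satisfies $f_1(T)\det DT=f_0$. It is a local diffeomorphism
of $\T^n$ homotopic to the identity, hence a diffeomorphism, and
$T_\sharp\mu_0=\mu_1$. Its cost is at most $\frac12\int|v|^2d\mu_0$.

Let $\gamma$ be any plan of finite cost. The minimizers in \eqref{cost} lie in
$V$, where the candidates are indexed by a subset of $\Z^n$, so we can fix a
Borel choice $z(x,y)$ of minimizer. Put $z_\eps=\Sigma_\eps^{-1}\Sigma z$. Then
$y=x+\Sigma_\eps z_\eps$, $|z_\eps|\le|z|$ and $z_\eps\to z$. We apply Lemma
\ref{calib} to $\Sigma_\eps$ and $\psi_\eps$. Its equality case gives
$\int\psi_\eps^c\,d\mu_1-\int\psi_\eps\,d\mu_0=\frac12\int|v_\eps|^2d\mu_0$.
Integrating its inequality against $\gamma$ and letting $\eps\to0$, we obtain
\begin{equation}\label{opt}
\int c_\Sigma\,d\gamma\ge\frac12\int|v|^2d\mu_0
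+\frac1{C}\int|z(x,y)-v(x)|^2\,d\gamma .
\end{equation}
So $T$ is optimal. For every optimal plan we have $z(x,y)=v(x)$, and hence
$y=T(x)$, almost everywhere. This proves uniqueness. It also shows that $v$ is
$V$-valued and does not depend on the chosen sequence, so the whole family
$T_\eps$ converges to $T$ in $C^\infty$. \qed

\section{Proof of Theorem \ref{THM3}}\label{P3}

Assume \eqref{compat} and \eqref{dio}. The Fourier coefficients
$$
\hat X(k)=\bigl(\hat f_0(k)-\hat f_1(k)\bigr)\frac{\Sigma^2k}{2\pi i\,|\Sigma k|^2},
\qquad k\in\Z^n\setminus V^\perp,
$$
decay faster than any power of $|k|$, and define a field as in Theorem
\ref{THM2}(ii).

Assume now that the system is not Diophantine. There are $k_j\in\Z^n$ with
$|k_j|\to\infty$ and $0<\lambda_j:=|\Sigma k_j|\le|k_j|^{-j}$. Let
$e_j=\Sigma k_j/\lambda_j$. After passing to a subsequence, there is a unit
vector $e\in V$ such that
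$$
|e_j-e|\le2^{-j},\qquad|k_{j+1}|\ge100^j|k_j|,\qquad
\lambda_1\le\tfrac1{20},\qquad\lambda_{j+1}\le\lambda_j^2 .
$$
Write $\theta_j(x)=2\pi\langle k_j,x\rangle$ and set
$$
\psi_N=\sum_{j\le N}\frac{\sin\theta_j}{2\pi j\lambda_j},\qquad
v_N=\Sigma\nabla_x\psi_N=\sum_{j\le N}\frac{\cos\theta_j}{j}\,e_j,
$$
$$
H_N=Dv_N\,\Sigma=-\sum_{j\le N}\frac{2\pi\lambda_j\sin\theta_j}{j}\,e_je_j^* .
$$
Then $|H_N|\le\frac12$, the matrices $H_N$ converge in $C^\infty$ to some $H$,
and the fields $v_N$ converge in $L^2$ to some $v$. The diffeomorphism
$\id+\Sigma v_N$ sends the density $f_0^N=\det(I+H_N)$ to $1$. In the limit,
$T=\id+\Sigma v$ sends the positive smooth density $f_0=\det(I+H)$ to $1$, at
cost at most $\frac12\int|v|^2f_0<\infty$.

For any plan $\gamma$ of finite cost between these densities, Lemma \ref{calib}
with $K=\frac32$ gives
$$
\int c_\Sigma\,d\gamma\ge\frac12\int|v_N|^2f_0^N+\int\psi_N\,(f_0^N-f_0)
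+\frac13\int|z(x,y)-v_N(x)|^2d\gamma .
$$
The middle term is $O(\lambda_{N+1}/\lambda_N)$, which tends to $0$. We recover
\eqref{opt}, so $T$ induces the unique optimal plan.

It remains to prove discontinuity. We have $v=g\,e+\tilde v$, where $\tilde v$ is
continuous and $g=\sum_jj^{-1}\cos\theta_j\in L^2$. As $\Sigma e\ne0$, it is
enough to show that the essential range of $g$ on any ball $O$ is all of $\R$.

Let $g_N$ be the partial sums, and let $O'$ be the concentric ball of half the
radius. Start from its centre and from a large index $j_0$. For
$j=j_0,j_0+1,\dots$ move the current point by at most $1/|k_j|$ so that
$\cos\theta_j=1$. The limit point lies in $O'$ and has $\cos\theta_j\ge\frac12$
for all $j\ge j_0$, so $g_N\to+\infty$ there. In the same way, $g_N\to-\infty$ at
another point of $O'$. Given $t\in\R$, for large $N$ there is therefore
$x_N\in O'$ with $g_N(x_N)=t$.

Let $\rho=1/|k_{N+1}|$ and $\chi_N=\rho^{-n}\chi((\cdot-x_N)/\rho)$. For large
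$N$ the support of $\chi_N$ lies in $O$, and on it $|g_N-t|\le C\rho|k_N|\to0$.
For $N<i<j$ we have $\hat\chi(\rho(k_j\pm k_i))\le C2^{N-j}$. Expanding the
square, we find
$$
\int|g-g_N|^2\chi_N\le\sum_{j>N}\frac1{j^2}+C\sum_{N<i<j}\frac{2^{N-j}}{ij}\le\frac CN .
$$
Thus $\int|g-t|^2\chi_N\to0$, and $t$ belongs to the essential range of $g$ on
$O$. \qed

\section{Examples}\label{EX}

\subsection{The case $\dim V=1$}

Let $V=\R e$ have dense leaves. Property (ii) reads $f_0-f_1=\partial_eh$ for a
smooth function $h$. For $T(x)=x+g(x)e$, the Jacobian equation integrates to
$$
\int_0^{g(x)}f_1(x+te)\,dt=h(x)+\text{constant},
$$
and smoothness follows from the implicit function theorem. This is the
classical conjugacy between time changes of a linear flow, which goes back to
Kolmogorov \cite{Kol}. If the system is not Diophantine, the map built in
Section \ref{P3} induces an optimal plan whose support is all of
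$\T^n\times\T^n$.

\subsection{Two controls on $\T^3$}

Consider $\dot x_1=u_1$, $\dot x_2=u_2$, $\dot x_3=\alpha_1u_1+\alpha_2u_2$, with
$W=0$, $U=I$ and $\alpha_1$ irrational. The leaves are dense surfaces, and the
equation can no longer be integrated. If $\alpha_1=\sqrt2$, then \eqref{dio}
holds with $\tau=1$. Any two positive smooth densities are then joined by a
smooth optimal diffeomorphism, although almost every pair of points has
infinite cost. For arbitrary $\alpha_2$ and irrational $\alpha_1$, Theorem
\ref{THM2} gives the same conclusion whenever $f_0-f_1$ is a trigonometric
polynomial.

\section{Final comments}\label{COM}

The hypothesis on $\xi$ in Theorem \ref{THM1}(b) is needed even for
equicontinuity. For the densities of Section \ref{P3}, the optimal maps for
$c_{\Sigma+\eps I}$ have no uniformly convergent subsequence as $\eps\to0$.
Indeed, since $c_{\Sigma+\eps I}\le c_\Sigma$, Fatou's lemma would make the limit
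a continuous optimal map for $c_\Sigma$. Nor can the potentials be bounded in
general. Replacing the weights $1/j$ by $\lambda_j$ in Section \ref{P3} gives a
smooth optimal map which, by the Riemann--Lebesgue lemma, has no integrable
potential on $\T^n$. We have not looked for the optimal version of Theorem
\ref{THM2} in finite regularity.

Degenerating quadratic costs were studied by Carlier, Galichon and Santambrogio
\cite{CGS}, and on the torus by Bonnotte \cite{Bon}, who obtained smooth
dependence by a Nash--Moser argument. Their costs degenerate along coordinate
directions, so that the limiting leaves are closed. The relation between (i) and
(ii) in Theorem \ref{THM2} is a foliated form of Moser's argument on volume
forms \cite{Mos}. The new point is that these properties imply (iii). The
lacunary series of Section \ref{P3} is the classical device for producing
measurable discontinuous solutions of cohomological equations, as in \cite{Fur}.

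Several ideas in Section \ref{P1} come from elsewhere. Comparison with constant
right-hand sides on successive sections is Caffarelli's method \cite{Caf}, and
we sum the errors as Jian and Wang do for Dini data \cite{JW}. Here the densities
are close to constants only weakly, and the summability comes from Lemma
\ref{sum}. Differences along exact periods were used by Moser and Struwe
\cite{MS}, and by Caffarelli and Li \cite{CL} for the periodic Monge--Amp\`ere
equation. Passing regularity from large scales to small ones is the strategy of
Avellaneda and Lin \cite{AL}, brought to optimal transport by Goldman, Huesmann
and Otto \cite{GHO}. For linear equations with quasi-periodic coefficients,
see \cite{Koz,AGK} under arithmetic conditions and \cite{NWXZ} for arbitrary
frequencies. Estimates for linear equations that are uniform in the ratios of
several periodic scales appear in \cite{NZ}.

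\end{document}
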